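# Which Principal Components Survive in Rough Functional Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kutta, Dörnemann and Kokoszka recently found a phase transition in functional principal component analysis (FPCA) for Gaussian curves with a spiked covariance of a special form. We determine the transition for an arbitrary covariance operator and a component of arbitrary index, both depending on the sample size. No eigengap is assumed, the scores may be dependent, and only a fourth-moment condition is used. One explicit number $\theta$ decides the outcome. If $\theta\ge1$, all estimated scores are asymptotically uncorrelated with the true one. If $\theta<1$, we find the joint limit law of the nearby eigenvalues and angles, in terms of a renormalized infinite Gaussian matrix. As a special case, we prove the conjecture of those authors that their compact support assumption is unnecessary.

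## 1 Introduction

FPCA summarizes $N$ curves by the eigenvalues $\hat\lambda_k$ and eigenfunctions $\hat e_k$ of their empirical covariance operator. Classical theory shows that these approach their population versions $\lambda_k,e_k$ when the distribution and the index are fixed and $\lambda_k$ is simple. Kutta, Dörnemann and Kokoszka (2026), cited below as KDK, showed that this can fail completely for rough curves. Two examples indicate what a general theory has to cover.

**Example 1** KDK consider Gaussian curves with

$$\lambda_j=s_j\quad(j\le K),\qquad \lambda_j=b\big((j-K)/N\big)\quad (j>K).\tag{1.1}$$

Here $s_1>\dots>s_K>b(0)>0$, and $b\geq 0$ is non-increasing, integrable and Lipschitz at $0$. Put

$$\psi(y)=y\Big(1+\int_0^\infty\frac{b(x)}{y-b(x)}\,dx\Big),$$

and let $y_*>b(0)$ be the zero of $\psi'$, which is $1/\xi(\infty)$ in their notation. Their Theorems 2.3 and 2.4 give the limits of $\hat\lambda_k$, and of the angle between $\hat e_k$ and $e_k$, for fixed $k$ on either side of $y_*$. Below $y_*$, the result on angles requires $b$ to have compact support, and they conjecture that this is unnecessary. Spikes equal to $y_*$ are excluded.

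**Example 2** Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$, and let $k$ grow with $N$. Relative perturbation theory gives consistency for $k$ up to $\sqrt N$, apart from logarithmic factors (Jirak and Wahl, 2023); see Wahl (2022) for lower bounds. When $k\asymp\sqrt N$, an unbounded number of eigenvalues around $\lambda_k$ are spaced at the scale of their own sampling error. Neither a perturbation expansion nor a spiked model describes this regime.

**Earlier work** In finite dimensions, the transition goes back to Baik, Ben Arous and Péché (2005) and Paul (2007). Precise results for linear transforms of independent variables are due to Bai and Yao (2008), Bloemendal et al. (2016), Ding and Yang (2021) and Bao et al. (2022). They concern finitely many spikes over a regular bulk. For dependent coordinates, Fan et al. (2026) and Ma and Misiakiewicz (2026) prove local laws in proportional dimension, under strong concentration of quadratic forms.

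Dimension-free results such as those of Koltchinskii and Lounici (2017) concern the consistent regime. Gaps of order $N^{-1/2}$ within a finite cluster are known to produce finite Gaussian matrices (Tyler, 1983; Knowles and Yin, 2014). The closest result of this type is by Dinh, Le and Ho (2026). They treat a leading block of bounded size, with eighth moments and effective rank $o(N)$. The last condition excludes Example 1.

**Main contributions** *We identify every subsequential limit of the angle between $\hat e_k$ and $e_k$, for all covariance operators and all indices with $\limsup k/N<1$.* For the correlation between estimated and true scores, even this restriction on $k$ is unnecessary. The results do not need Gaussianity or independent scores, two restrictions discussed in Remark 2.1 of KDK. They contain both main theorems of KDK, prove the conjecture, cover critical spikes, and give the crossover law in Example 2. We do not obtain rates of convergence.

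**Organization of the paper** Section 2 states the results and Section 3 applies them to the examples. In the Supplement, Section A contains the proofs and Section B the standard facts they use.

## 2 Main results

### 2.1 Definitions and notation

Let $X$ be a centered random element of $L^2([0,1])$ with $\mathbb E\|X\|^2<\infty$. Its covariance is $C=\sum_j\lambda_j\,e_j\otimes e_j$, where $\lambda_1\ge\lambda_2\ge\dots\ge0$. The standardized scores $Z(j)=\langle X,e_j\rangle/\sqrt{\lambda_j}$, defined for $\lambda_j>0$, are uncorrelated with unit variance. We write $\chi_{ijlm}$ for their joint fourth cumulants.

The operator $\widehat C=N^{-1}\sum_{n\le N}X_n\otimes X_n$ has ordered eigenvalues $\hat\lambda_i$ and orthonormal eigenfunctions $\hat e_i$. Set

$$\hat r_{ij}=\frac{\hat\lambda_i}{\lambda_j}\,\langle\hat e_i,e_j\rangle^2 .$$

Under the assumptions below, this equals, up to a factor $1+o_P(1)$, the squared uncentered sample correlation of the estimated scores $\langle X_n,\hat e_i\rangle$ and the true scores $\langle X_n,e_j\rangle$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$.

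### 2.2 A general model for rough functional data

The law of $X$ and the index $k$ may depend on $N$. Distances from $\lambda_k$ are measured by the non-decreasing sequence

$$d_j=\sqrt N\,(\lambda_k-\lambda_j)/\lambda_j .$$

We set $d_j=\infty$ if $\lambda_j=0$ and $d_j=-\infty$ if $j\le0$. Such indices are omitted from sums.

**(A-1)** (Sampling) $X_1,\dots,X_N$ are independent copies of $X$, and $\lambda_k>0$.

**(A-2)** (Moments) The variables $(Z^\top PZ-\operatorname{tr}P)^2$ are uniformly integrable, over all $N$ and all finitely supported real matrices $P$ with $\|P\|_2\le1$.

**(A-3)** (Choice of subsequence) The following limits exist, with infinite values allowed: $a_j=\lim_N d_{k+j}$ for $j\in\mathbb Z$, and

$$\theta=\lim_{L\to\infty}\lim_{N\to\infty}\frac1N\sum_{|j-k|>L}\frac{\lambda_j^2}{(\lambda_k-\lambda_j)^2},\qquad \rho=\lim_{L\to\infty}\lim_{N\to\infty}\frac1N\sum_{|j-k|>L}\frac{\lambda_j\lambda_k}{(\lambda_k-\lambda_j)^2}.$$

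Let $I=\{j:|a_j|<\infty\}$, an interval of integers containing $0$. If $\theta<1$, then for indices in $I$ the following limits also exist:

$$\kappa_{ijlm}=\lim_N\chi_{k+i,k+j,k+l,k+m},\qquad T_{ij}=\lim_L\lim_N\sum_{|l-k|>L}\chi_{k+i,k+j,l,l}/d_l .$$

**Remark 2.1.**

1. Condition (A-3) is not a restriction. By a diagonal argument, every subsequence has a further subsequence satisfying it. For $T$, use Cauchy–Schwarz and the bound $\sum_l\chi_{ijll}^2=O(1)$, which follows from (A-2).
2. Conditions on quadratic forms go back to Bai and Zhou (2008). Condition (A-2) holds if $Z=O\varepsilon$, where $O$ has orthonormal rows and the $\varepsilon_j$ are independent and standardized, with uniformly integrable fourth powers. Indeed, truncating the $\varepsilon_j$ splits the centered form into a part bounded in $L^4$ and a part small in $L^2$. It also holds if $Z$ satisfies a Poincaré inequality with bounded constant, since the forms are then bounded in $L^4$.
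3. The order four cannot be lowered. In Example 1, take i.i.d. scores with $\mathbb P(|Z(1)|>t)\asymp t^{-\beta}$ and $2<\beta<4$. Then $\hat\lambda_1\ge\max_{n,j}\lambda_jZ_n(j)^2/N\to\infty$ in probability.

### 2.3 The phase transition

**Preliminaries** Suppose $\theta<1$, so that $\sum_{j\in I}(1+a_j^2)^{-1}<\infty$. Let $(W_{ij})_{i,j\in I}$ be a symmetric Gaussian array with

$$\mathbb EW_{ij}=T_{ij},\qquad \operatorname{Cov}(W_{ij},W_{lm})=\frac{\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl}}{1-\theta}+\kappa_{ijlm}.$$

Put $I_L=I\cap[-L,L]$, $\varphi(a)=a/(1+a^2)$ and $\varphi_L=\sum_{j\in I_L}\varphi(a_j)$, and define

$$H_L=(1-\theta)\,(W_{ij}-a_i\delta_{ij})_{i,j\in I_L}-\varphi_L\operatorname{Id}.$$

The shift $\varphi_L$ may diverge. We label the eigenvalues of $H_L$ in decreasing order as $(\mu_i^L)_{i\in I_L}$.

**Proposition 2.2.** Assume (A-1)–(A-3) and $\theta<1$. There is a random self-adjoint operator $H$ on $\ell^2(I)$ such that
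$$\|(\mathrm i-H_L)^{-1}\oplus0-(\mathrm i-H)^{-1}\|_2\overset P\to0 .$$
For each $i\in I$, $\mu_i^L$ converges in probability to a finite limit $\mu_i$. Almost surely, the $\mu_i$ are distinct, and $\ell^2(I)$ has an orthonormal basis $(u_i)_{i\in I}$ with $Hu_i=\mu_iu_i$.

**Mathematical results** We begin with the uninformative case, which includes the critical value.

**Theorem 2.3.** Assume (A-1)–(A-3) and $\theta\ge1$. Then
$$\max_i\hat r_{ik}\overset P\to0 .$$
If moreover $\limsup k/N<1$, then $\max_{i\le k}|\langle\hat e_i,e_k\rangle|\overset P\to0$.

**Theorem 2.4.** Assume (A-1)–(A-3) and $\theta<1$. Then, jointly for finitely many $i,j\in I$,

$$t_i:=\sqrt N\Big(\frac{\hat\lambda_{k+i}}{\lambda_k}-1\Big)-\sum_l\varphi(d_l)\overset d\to\mu_i,\qquad \hat r_{k+i,k+j}\overset d\to(1-\theta)\,u_i(j)^2 .$$

Furthermore, $\hat\lambda_{k+i}/\lambda_k\overset P\to1-\theta+\rho\in(0,\infty]$, and hence

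$$\langle\hat e_{k+i},e_{k+j}\rangle^2\overset d\to\frac{1-\theta}{1-\theta+\rho}\;u_i(j)^2.\tag{2.1}$$

**Interpretation for FPCA** Since $\sum_iu_i(0)^2=1$, some estimated score remains correlated with the $k$th true score if and only if $\theta<1$. Formula (2.1) separates two sources of error. Distant eigenvalues shrink the squared inner product by a deterministic factor. Nearby eigenvalues rotate the eigenfunctions at random.

If $I=\{0\}$, there is no rotation, and $\mu_0$ is normal with mean $(1-\theta)T_{00}$ and variance $2(1-\theta)+(1-\theta)^2\kappa_{0000}$. The bias $T$ is caused by dependence and vanishes for independent scores. For Gaussian data, the $\mu_i$ are limits of finite Dyson Brownian motions at a fixed time. For related infinite particle systems, see Katori and Tanemura (2010) and Assiotis and Li (2026).

**Proof techniques** We replace the population covariance by the sample one curve at a time and follow a partial inverse. Resolvent martingales of this kind were used by Cheng and Montanari (2024). They are related to the characteristics of von Soosten and Warzel (2019) and to the barrier argument of Chafaï and Tikhomirov (2018). The proofs rest on three observations.

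1. The recursion can be run at real points inside the spectrum, where it preserves inertia. This identifies the index of each empirical eigenvalue.
2. It is Lipschitz in its initial value in Hilbert–Schmidt norm. This handles infinitely many nearby eigenvalues and constructs $H$.
3. Atoms of a spectral measure can be excluded with a bounded number of test functions. This avoids a union bound over the spectrum, and with it the need for higher moments.

## 3 The examples revisited

**Corollary 3.1.** In model (1.1), assume (A-1) and (A-2), and fix $k$.

1. If $k\le K$ and $s_k>y_*$, then $\hat\lambda_k\overset P\to\psi(s_k)$ and $\langle\hat e_k,e_k\rangle^2\overset P\to s_k\psi'(s_k)/\psi(s_k)$.
2. In all other cases, $\hat\lambda_k\overset P\to\psi(y_*)$ and $\langle\hat e_k,e_k\rangle\overset P\to0$.

No condition on the support of $b$ is needed. Theorem 2.4 of KDK displays the limit in part 1 for the absolute inner product. The calculation in their supplement gives it for the square, as here.

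**Corollary 3.2.** Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$, and assume (A-1). Let the scores be i.i.d. with a fixed law and finite fourth moment. Suppose $k/\sqrt N\to\ell\in[0,\infty]$ and $\limsup k/N<1$.

1. If $\ell=0$, then $\langle\hat e_k,e_k\rangle^2\overset P\to1$.
2. If $0<\ell<\infty$, then $\langle\hat e_k,e_k\rangle^2\overset d\to u_0(0)^2$, with $I=\mathbb Z$, $a_j=\alpha j/\ell$, $\theta=0$ and $T=0$. The limit is almost surely less than $1$.
3. If $\ell=\infty$, then $\langle\hat e_k,e_k\rangle^2\overset P\to0$.

# Supplement

## A Proofs and technical details

We normalize $\lambda_k=1$ and put $h=N^{-1/2}$. Transposes are taken without conjugation, $n_-$ counts negative eigenvalues, and $\delta_j$ is a coordinate vector. Constants $c$ do not depend on $N$. Smaller matrices are padded with zeros where needed.

Sections A.1 and A.2 involve only finitely many coordinates. Let $\Delta=ZZ^\top-\operatorname{Id}$ and $\mathcal K[P]=\mathbb E[\operatorname{tr}(P\Delta)\Delta]$. For complex matrices, (A-2) gives

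$$\mathbb E|\operatorname{tr}P\Delta|^2\le c\|P\|_2^2,\qquad\|\mathcal K[P]\|_2\le c\|P\|_2,\qquad\mathbb E\|P\Delta P'\|_2^2\le c\|P\|_2^2\|P'\|_2^2.\tag{A.1}$$

The second bound follows from the first by duality, and the third by summing over entries.

### A.1 A recursion over the sample

Let $F$ ("far") and $J$ ("near") be disjoint finite index sets, with $|J|$ fixed. Let $\Lambda=\operatorname{diag}(\lambda_j)_{j\in F\cup J}$, and restrict the score vectors $Z_n$ to $F\cup J$. For $\omega,\zeta\in\mathbb C\setminus\{0\}$ with $\omega\notin\{\lambda_j:j\in F\}$, define

$$A_n=\sqrt N(\omega\Lambda^{-1}-\operatorname{Id})+nh\operatorname{Id}-\frac{h\omega}\zeta\sum_{m\le n}Z_mZ_m^\top .$$

Then $A_0$ is diagonal, and

$$A_N=\frac{\sqrt N\omega}{\zeta}\,\Lambda^{-1/2}(\zeta-\widehat C_{F\cup J})\Lambda^{-1/2},\tag{A.2}$$

where $\widehat C_{F\cup J}$ is the compression of $\widehat C$. Suppressing $n$, put

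$$f=A_{FF}^{-1},\quad B=-fA_{FJ},\quad M=A_{JJ}-A_{JF}fA_{FJ},\quad Y=\operatorname{tr}f+\sqrt N(1-\zeta/\omega),$$

$$S=\begin{pmatrix}f&B\\B^\top&M_0-M\end{pmatrix},\qquad U=\begin{pmatrix}f&B\\0&\operatorname{Id}\end{pmatrix},\qquad V=\begin{pmatrix}B\\\operatorname{Id}\end{pmatrix}.$$

Block inversion gives, when $M$ is invertible,

$$AV=\begin{pmatrix}0\\M\end{pmatrix},\qquad A^{-1}=f+VM^{-1}V^\top.\tag{A.3}$$

We call $x_n=(S_n,Y_n)$ the *flow*, and set $|x|^2=\|S\|_2^2+|Y|^2$. The pair $(f,Y)$ is itself the flow with $J=\emptyset$.

The vector $v=U(a,y)$ solves $(Av)_F=a$, $v_J=y$. Also $S(a,y)=(v_F,\,M_0y-(Av)_J)$. It follows that replacing $A$ by $A-E$ changes $U$ to $(\operatorname{Id}-fE)^{-1}U$ and adds $U^\top E(\operatorname{Id}-fE)^{-1}U$ to $S$. Apply this first with $E=-h\operatorname{Id}$, and then with $E=(h\omega/\zeta)ZZ^\top$, where $Z=Z_{n+1}$. We obtain

$$S_{n+1}-S_n=-hU^\top\tilde U+\frac h\gamma\,\tilde U^\top ZZ^\top\tilde U,\tag{A.4}$$

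where

$$\tilde U=(\operatorname{Id}+hf)^{-1}U,\qquad \gamma=1-h(Y+\operatorname{tr}f\Delta)+h^2Z^\top f(\operatorname{Id}+hf)^{-1}fZ.$$

The increment of $Y$ is the trace of the $FF$ block of (A.4). Thus $\Lambda,\omega,\zeta$ enter the flow only through $x_0$, and padding with zeros preserves the recursion.

Let $Q=1+|\operatorname{tr}f\Delta|+\|U^\top Z\|^2$. By (A-2), $Q^2$ is uniformly integrable over states with $|x|\le R$. We can therefore choose $\epsilon_N\to0$ such that, for every $R$,
$$N\sup_{|x|\le R}\mathbb P(hQ>\epsilon_N)\to0 .$$
A step is *regular* if $hQ\le\epsilon_N$. For large $N$, a regular step from $|x|\le R$ has $h\|f\|\le\frac12$ and $|\gamma-1|\le\frac12$, so $A_{FF}$ remains invertible.

Let $\tau$ be the first $n$ such that $n=N$, or $|x_n|>R$, or the step leading to $n$ is irregular. The last case has probability $o(1)$, and in it we set $x_n=x_{n-1}$. The flow *stays within $R$* if all $N$ steps are regular and $\max_n|x_n|\le R$. If $\omega,\zeta>0$, then on this event

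$$n_-\big((A_N)_{FF}\big)=\#\{j\in F:\lambda_j>\omega\}.\tag{A.5}$$

Indeed, the shift by $h$ preserves inertia because $h\|f\|<1$. The rank-one update preserves it because it multiplies the determinant by $\gamma\omega/\zeta>0$.

With $\Omega=Y\operatorname{Id}-f+\mathcal K[f]$, define

$$\sigma=\big(U^\top\Delta U,\ \operatorname{tr}f\Delta f\big),\qquad\beta=\big(U^\top\Omega U,\ \operatorname{tr}f\Omega f\big).$$

Write $\sigma_m,\beta_m$ for their values at $(x_m,Z_{m+1})$, and $\mathbb E_m$ for expectation given $Z_1,\dots,Z_m$.

**Lemma A.1.** Let $\Phi$ be a Hilbert space valued function of the state. Suppose its first three real derivatives are bounded on bounded sets, uniformly in $N$. Then, uniformly in $n\le\tau$,

$$\Phi(x_n)=\Phi(x_0)+h\sum_{m<n}\Phi'(x_m)\sigma_m+h^2\sum_{m<n}\Big\{\Phi'(x_m)\beta_m+\tfrac12\mathbb E_m\Phi''(x_m)(\sigma_m,\sigma_m)\Big\}+o_P(1).$$

*Proof.* Note that $\|fZ\|\le\|U^\top Z\|$. On a regular step, (A.4) equals $hU^\top\Delta U+h^2\Xi+O(h^3Q^3)$ in trace norm, where

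$$\Xi=U^\top\big[f-fZZ^\top-ZZ^\top f+(Y+\operatorname{tr}f\Delta)ZZ^\top\big]U .$$

The trace norm of $\Xi$ is at most $cQ^2$, and $\mathbb E_m\Xi=U^\top\Omega U$. By Taylor's formula, the increment of $\Phi$ is $h\Phi'\sigma_m+h^2\Psi_m+O(h^3Q_m^3)$. Here $|\Psi_m|\le cQ_m^2$, and $\mathbb E_m\Psi_m$ is the expression in braces.

The remainders sum to at most $c\epsilon_Nh^2\sum Q_m^2=o_P(1)$. Split the martingale $h^2\sum(\Psi_m-\mathbb E_m\Psi_m)$ according to whether $Q_m\le q$. The maximum of the first part is $O(hq^2)$ in $L^2$. The maximum of the second is at most $c\sup\mathbb E[Q^2;Q>q]$ in $L^1$. Let $N\to\infty$ and then $q\to\infty$. ∎

**Lemma A.2.**

(a) Two flows with the same data and the same $J$ satisfy, with $c=c(R,|J|)$,
$$\limsup_N\mathbb P\Big(\max_{n\le\tau\wedge\tau'}|x_n-x_n'|>t\Big)\le ct^{-2}\limsup_N|x_0-x_0'|^2 .$$

(b) Given $R,\varepsilon$ and $|J|$, there is $R'$ with the following property. The probability that $(f,Y)$ stays within $R$ while $x$ does not stay within $R'$ is at most $\varepsilon+o(1)$.

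*Proof.* By (A.1), $\beta$ and the $L^2$-valued map $\sigma$ are Lipschitz on bounded sets. Part (a) follows from Lemma A.1 with $\Phi(x)=x$ and Lemma B.1.

For (b), stop at radius $R'$ and also when $(f,Y)$ leaves the ball of radius $R$. The coefficients $f\Delta V$ and $f\Omega V$ of $B$ are at most $c(1+\|B\|_2)$ in conditional $L^2$, with $c$ independent of $R'$. Lemma B.1 bounds $\max\|B_n\|_2$ outside probability $\varepsilon/2$, independently of $R'$. Under this bound, the coefficients of $M_0-M$ are bounded, so the same lemma bounds $M_0-M$. Choose $R'$ larger than the resulting bound for $|x|$. ∎

### A.2 Analysis of the distant eigenvalues

**Lemma A.3.** Suppose $\|f_0\|\to0$, $\|f_0\|_2^2\to\vartheta<1$ and $Y_0\to0$. With probability tending to one, $(f,Y)$ stays within a radius depending only on $\vartheta$. Uniformly in $n\le N$,

$$\|f_n\|+|Y_n|=o_P(1),\qquad\|f_n\|_2^2=\frac{\vartheta}{1-\vartheta n/N}+o_P(1),\qquad|x_n|=O_P(1).$$

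*Proof.* Take $J=\emptyset$ and $R^2=2/(1-\vartheta)$. We apply Lemma A.1 three times, up to $\tau$.

First let $\Phi=r:=\|f^*f\|_2^2$. Its derivative in the direction $fPf$ is $4\operatorname{Re}\operatorname{tr}(ff^*ff^*fP)$, and the trace norm of $ff^*ff^*f$ is at most $cr$. Hence $|\Phi'\beta|\le cr$ and $\mathbb E_m|\Phi'\sigma|^2\le cr^2$. Moreover, $|\Phi''(E,E)|\le c(\|f^*E\|_2^2+\|Ef^*\|_2^2)$. For $E=f\Delta f$, this has conditional mean at most $cr$ by (A.1). Since $r_0\to0$, Lemma B.1 gives $\max r_n=o_P(1)$, and hence $\max\|f_n\|=o_P(1)$.

Next let $\Phi=Y$. The martingale coefficient has variance $O(r)$, and the drift is $Y\operatorname{tr}f^2+O(\sqrt r)$. Gronwall's inequality gives $\max|Y_n|=o_P(1)$.

Finally let $\Phi=p:=\|f\|_2^2$. Both terms containing $\Phi'$ are $O(\|f\|)$ in conditional $L^2$. In addition,
$$\mathbb E_m\|f\Delta f\|_2^2=\mathbb E_m\|fZ\|^4-\|f^2\|_2^2=p^2+O(r).$$
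So $p_n=p_0+N^{-1}\sum_{m<n}p_m^2+o_P(1)$. Comparison with the equation $\dot p=p^2$ gives the stated formula.

These estimates hold up to and including $\tau$, so the radius $R$ is exceeded with probability $o(1)$. The bound on $x_n$ for general $J$ follows from Lemma A.2(b). ∎

**Lemma A.4.** Assume (A-3) and the hypotheses of Lemma A.3 with $\vartheta=\theta$. Let $\omega,\zeta$ be real and $J=k+I_L$. Suppose $\sum_{l\in F}(f_0)_{ll}\,\chi_{k+i,k+j,l,l}\to T_{ij}$ for $i,j\in I_L$. Then $M_0-M_N\overset d\to(W_{ij})_{i,j\in I_L}$.

*Proof.* Regard $\chi$ as a symmetric four-linear form, and set $\chi[P]=\mathcal K[P]-P-P^\top$. Then $\chi(u,v,u',v')=u^\top\chi[u'v'^\top]v$ and $\|\chi[P]\|_2\le c\|P\|_2$. Let $v_i$, $i\in J$, be the columns of $V$. By Lemma A.3, we may stop the flow at a large fixed radius. We apply Lemma A.1 to

$$\Phi_1=v_i^\top v_j,\qquad\Phi_2=\chi(v_i,v_j,v_l,v_m),\qquad\Phi_3=v_i^\top\chi[f]v_j .$$

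The coefficients of $v_i$ are $f\Delta v_i$ and $f\Omega v_i$, and those of $f$ are $f\Delta f$ and $f\Omega f$. Each term containing $\Phi'$ pairs one of these with a bounded vector or a matrix of bounded Hilbert–Schmidt norm. All such terms are therefore $O(\|f\|)$ in conditional $L^2$, and are negligible.

For the second-order terms, we have, given the state,

$$\mathbb E\big[(f\Delta v_i)(f\Delta v_j)^\top\big]=(v_i^\top v_j)f^2+f\big(\mathcal K[v_iv_j^\top]-v_iv_j^\top\big)f .$$

This matrix has trace $p\,v_i^\top v_j+O(\sqrt r)$ and Hilbert–Schmidt norm $O(\sqrt r)$. The trace formula and Gronwall's inequality give
$$V_n^\top V_n=(1-\theta n/N)^{-1}\operatorname{Id}+o_P(1).$$
The norm bound disposes of all second-order terms in $\Phi_2$ and $\Phi_3$ that involve two columns of $V$.

It remains to bound the mixed terms $\mathbb E[(f\Delta v_i)^\top\chi[f\Delta f]v_j]$ in $\Phi_3$. In an orthonormal eigenbasis $(y_a)$ of $f$, with eigenvalues $\phi_a$, such a term equals

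$$\sum_{a,a',a''}\phi_a\phi_{a'}\phi_{a''}\,\chi(v_i,y_a,y_{a'},y_{a''})\,\chi(v_j,y_a,y_{a'},y_{a''})+2v_j^\top\chi[f^2]fv_i .$$

The last summand is $O(\sqrt r)$. For the first, use $3|\phi_a\phi_{a'}\phi_{a''}|\le|\phi_a|^3+|\phi_{a'}|^3+|\phi_{a''}|^3$, symmetry, and $\|\chi[v_iy_a^\top]\|_2\le c$. These give the bound $c\sum_a|\phi_a|^3=O(\|f\|)$. Hence $\Phi_2$ and $\Phi_3$ remain within $o_P(1)$ of their initial values.

Lemma A.1 now gives

$$M_0-M_N=h\sum_{n<N}V_n^\top\Delta_{n+1}V_n+\frac1N\sum_{n<N}V_n^\top\big(Y_n\operatorname{Id}+f_n+\chi[f_n]\big)V_n+o_P(1).$$

The second sum tends to $T$. The entries $(i,j)$ and $(l,m)$ of $V_n^\top\Delta_{n+1}V_n$ have conditional covariance
$$(1-\theta n/N)^{-2}(\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl})+\chi_{ijlm}+o_P(1).$$
We have $\int_0^1(1-\theta t)^{-2}dt=(1-\theta)^{-1}$, and (A-2) gives the Lindeberg condition. The martingale central limit theorem completes the proof. ∎

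### A.3 Proof of Theorem 2.3

For a finite measure $\nu$ on $\mathbb R$ and $\zeta\in\mathbb C^+$ with $\eta=\operatorname{Im}\zeta$, put
$$\pi(\zeta)=\int\frac{\eta^2}{|\zeta-y|^2}\,d\nu(y).$$
This increases with $\eta$, and lies between $\nu(\{\operatorname{Re}\zeta\})$ and $\nu(\mathbb R)$.

**Lemma A.5.** Let $\nu=\nu_N$ be random measures such that $\bar\nu=\mathbb E\nu$ is a probability measure and $\nu(\mathbb R)\to1$ in $L^1$. Suppose
$$\sup_\zeta\mathbb E|\pi(\zeta)-\mathbb E\pi(\zeta)|\to0,\qquad \sup_y\bar\nu(\{y\})\to0 .$$
Then $\sup_y\nu(\{y\})\overset P\to0$.

*Proof.* Let $\mathcal B_R$ consist of the functions that, for some $l>0$, are supported in an interval of length $l$ and are $R/l$-Lipschitz. After an affine change of variable, they form a compact subset of $C_0(\mathbb R)$. The kernels $\eta^2/|\zeta-y|^2$ span a dense subspace of $C_0(\mathbb R)$, and their family is affine invariant. Hence

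$$\sup_{g\in\mathcal B_R}\mathbb E|\nu(g)-\bar\nu(g)|\to0.\tag{A.6}$$

Fix $\varepsilon>0$, and take $N$ so large that all atoms of $\bar\nu$ are below $\varepsilon$. Successively choose compact intervals $E_m$ with $\bar\nu(E_m\setminus\bigcup_{l<m}E_l)>\varepsilon$, each shorter than twice the infimum of the admissible lengths. This infimum is positive. The procedure ends after at most $1/\varepsilon$ steps and leaves mass at most $\varepsilon$ uncovered. The concentric dilate $9E_m$ is a union of 18 intervals shorter than the infimum, so $\bar\nu(9E_m\setminus\bigcup_{l<m}E_l)\le18\varepsilon$.

Let $g_E$ be the trapezoid equal to $1$ on $E$ and to $0$ off $3E$. Consider the functions

$$g_{3E_m}\prod_{l<m}(1-g_{E_l})\quad(m\ge1),\qquad\prod_l(1-g_{E_l}).$$

Each has $\bar\nu$-integral at most $18\varepsilon$. At every $y$, one of them equals $1$: take the first $m$ with $y\in3E_m$, or the last function if there is no such $m$.

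A product of $n$ trapezoids belongs to $\mathcal B_{3n}$. After expanding the products, (A.6) therefore applies to each of these boundedly many functions. Thus $\sup_y\nu(\{y\})\le18\varepsilon+o_P(1)$. ∎

We apply this to $\nu=\sum_i\hat r_{ik}\delta_{\hat\lambda_i}$. Its mass $N^{-1}\sum_nZ_n(k)^2$ has mean $1$ and tends to $1$ in $L^2$. Define

$$\psi_N(\omega)=\omega+\frac1N\sum_j\frac{\lambda_j\omega}{\omega-\lambda_j},\qquad\Theta(\omega)=\frac1N\sum_j\frac{\lambda_j^2}{|\omega-\lambda_j|^2}.$$

Then $\operatorname{Im}\psi_N(\omega)=(1-\Theta(\omega))\operatorname{Im}\omega$.

**Lemma A.6.** Let $\omega=\omega_N\in\mathbb C^+$ satisfy $\limsup\Theta(\omega)<1$ and $\sqrt N\operatorname{Im}\omega/|\omega|\to\infty$. Then, for $\zeta=\psi_N(\omega)$,

$$\operatorname{Im}\zeta\;\Big|\int\frac{d\nu(y)}{\zeta-y}-\frac1{\omega-1}\Big|\overset P\to0 .$$

*Proof.* Take $J=\{k\}$ and $F=\{j\le p_N:\lambda_j>0,\ j\ne k\}$. For fixed $N$, the compressions of $\widehat C$ converge to $\widehat C$ in norm. So $p_N$ can be chosen large enough that the truncation affects neither the assertion nor the limit of $Y_0$.

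For every $j$, including $j=k$,
$$\frac{h\lambda_j}{|\omega-\lambda_j|}\le h\Big(1+\frac{|\omega|}{\operatorname{Im}\omega}\Big)\to0 .$$
Thus $\|f_0\|\to0$, the number $M_0=\sqrt N(\omega-1)$ diverges in modulus, and $Y_0=-1/M_0+o(1)\to0$. Lemma A.3, applied along subsequences, gives $M_N=M_0+O_P(1)$. By (A.2) and (A.3),

$$\int\frac{d\nu(y)}{\zeta-y}=\frac{\sqrt N\omega}{M_N}-1=\frac1{\omega-1}+O_P\Big(\frac{h|\omega|}{|\omega-1|^2}\Big).$$

The claim follows from $\operatorname{Im}\zeta\le\operatorname{Im}\omega\le|\omega-1|$. ∎

*Proof of Theorem 2.3.* Apply Lemma B.2 to the measure $N^{-1}\sum_j\lambda_j^2\delta_{\lambda_j}$. It shows that $\psi_N$ has a continuous inverse $\omega(\zeta)$ from $\mathbb C^+$ onto $\{\omega\in\mathbb C^+:\Theta(\omega)<1\}$. Put $q(\zeta)=\eta/|\omega(\zeta)-1|$. On each vertical line, $q\to1$ as $\eta\to\infty$, because $\omega(\zeta)-\zeta$ stays bounded.

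Fix $\varepsilon\in(0,1)$ and consider any sequence with $q(\zeta_N)\ge\varepsilon$. Then $\Theta(\omega)\le1-\varepsilon$ and $\operatorname{Im}\omega\ge\varepsilon|\omega-1|$. We claim that

$$\sqrt N\,|\omega-1|\to\infty.\tag{A.7}$$

Otherwise $w=\sqrt N(\omega-1)$ is bounded along a subsequence, and $\Theta(\omega)=\sum_j|\omega d_j+w|^{-2}\le1-\varepsilon$. For each $R$, only boundedly many $j$ can then have $|d_j|\le R$. By monotonicity, they satisfy $|j-k|\le L$ for a fixed $L$. Therefore
$$\sum_{|j-k|>L}d_j^{-2}\le(1-\varepsilon)\big(|\omega|+|w|/R\big)^2 .$$
For large $R$ this contradicts $\theta\ge1$.

By (A.7), Lemma A.6 applies to every such sequence. So, uniformly on $\{q\ge\varepsilon\}$, $\pi(\zeta)$ is $o(1)$-close in $L^1$ to a deterministic number not exceeding $q(\zeta)$. If $q(\zeta)<\varepsilon$, move upwards to a point $\zeta'$ with $q(\zeta')=\varepsilon$. Then $\mathbb E\pi(\zeta)\le\mathbb E\pi(\zeta')\le\varepsilon+o(1)$. By (A.7), this second case includes all points with $\eta=h$ once $N$ is large. As $\varepsilon$ is arbitrary, both hypotheses of Lemma A.5 hold, and $\max_i\hat r_{ik}\overset P\to0$.

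For the second assertion, it suffices to bound $\hat\lambda_k$ from below. By the min-max principle, $\hat\lambda_k$ is at least the smallest eigenvalue of the empirical covariance $\widehat\Sigma$ of the first $k$ standardized scores. Choose $s>1$ with $\limsup\frac kN(\frac s{s-1})^2<1$. Run the flow with
$$F=\{1,\dots,k\},\quad J=\emptyset,\quad \Lambda=s\operatorname{Id},\quad\omega=1,\quad\zeta=1-\tfrac kN\tfrac s{s-1}.$$
Then $Y_0=0$ and $\liminf\zeta>0$. Lemma A.3 and (A.5) show that $s\widehat\Sigma>\zeta\operatorname{Id}$ with probability tending to one. ∎

### A.4 Proofs of Proposition 2.2 and Theorem 2.4

Steps 1–5 concern eigenvalues and resolvents only. For these we may truncate $X$ after sufficiently many coordinates, as in Lemma A.6.

Choose $L_N\to\infty$ slowly, and let $D$ consist of the indices outside $k+I_{L_N}$. By (A-3), monotonicity of $d_j$ and a diagonal argument, we can arrange that $hL_N\to0$ and

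$$\max_D|d_j|^{-1}\to0,\qquad\sum_Dd_j^{-2}\to\theta,\qquad h\sum_Dd_j^{-1}\to\rho-\theta .$$

For the last limit, note that $hd_j^{-1}=d_j^{-2}/\lambda_j-d_j^{-2}$. We can also arrange that the sums over $D$ defining $T$ converge to $T$, and that $\sum_{I_{L_N}\setminus I_L}d_{k+j}^{-2}\to\sum_{I\setminus I_L}a_j^{-2}$ for all large $L$. The *reference flow* has $F=D$, $\omega=1$ and $\zeta=1+h\sum_Dd_j^{-1}$. Its $Y_0$ is zero, and Lemmas A.3 and A.4 apply to it.

*Model $L$* keeps the coordinates in $D\cup(k+I_L)$, and *model $\infty$* keeps all coordinates. Let $\widehat C_L$ be the empirical covariance of model $L$, and let $m_L$ be the sum of $\varphi(d_j)$ over its coordinates. For $z\in\mathbb C$, put

$$\zeta_L=1+h(m_L+z),\qquad A^L(z)=\frac{\sqrt N}{\zeta_L}\Lambda^{-1/2}(\zeta_L-\widehat C_L)\Lambda^{-1/2}.$$

For real $z$, we have $\zeta_L\to1-\theta+\rho>0$. Consider a flow on model $L$ with $\zeta=\zeta_L$ and $\omega=1+hw$, where $w$ is fixed. It satisfies $A_N=\omega A^L(z)$ and

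$$A_0=\operatorname{diag}(\omega d_j+w),\qquad\omega Y_0=w-z-m_L+\sum_{j\in F}\frac1{d_j+w/\omega}.\tag{A.8}$$

We will use that $\sum_D\{(d_j+w/\omega)^{-1}-\varphi(d_j)\}\to-\theta w$.

**Step 1: fixed $L$.** Take $F=D$, $J=k+I_L$ and $w=(z+\varphi_L)/(1-\theta)$. By (A.8), the initial state is $o(1)$-close to that of the reference flow. Let $\Sigma^L(z)$ be the Schur complement of the $DD$ block of $A^L(z)$. Lemmas A.2(a) and A.4 give

$$(1-\theta)\,\Sigma^L(z)\overset d\to z-H_L.\tag{A.9}$$

The convergence is joint for finitely many $L$ and $z$, because all of them are compared with the same reference flow. Note that $\Sigma^L(z)^{-1}$ is the compression of $A^L(z)^{-1}$ to $k+I_L$.

**Step 2: comparison of models.** Fix $z$ and $\varepsilon>0$. For a large integer $L_0$, put
$$\varepsilon_0=\sum_{I\setminus I_{L_0}}a_j^{-2},\qquad r_0=\inf_{I\setminus I_{L_0}}|a_j| .$$
The terms $a_j^{-2}$ are monotone and summable in each tail. So $\varepsilon_0\to0$ and $r_0/\sqrt{L_0}\to\infty$, while $\varphi_{L_0}=O(\sqrt{L_0})$ by Cauchy–Schwarz. Consider the equation

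$$(1-\theta)w=z+\varphi_{L_0}-\sum_{j\in I\setminus I_{L_0}}\Big(\frac1{a_j+w}-\varphi(a_j)\Big).$$

On the disc $|w|\le r_0/2$, the sum has derivative at most $4\varepsilon_0$ in modulus. Its modulus at $0$ is at most $\varepsilon_0$. For large $L_0$, the contraction principle gives a solution $w$ in this disc, which is real if $z$ is real.

For $L_0\le L\le\infty$, let $x^L$ be the flow on model $L$ with this $w$, with $J=k+I_{L_0}$, and with all other coordinates of the model in $F$. By (A.8) and the choice of $w$,
$$Y_0^\infty\to0,\qquad \lim_{L\to\infty}\limsup_N|x_0^L-x_0^\infty|=0 .$$
For large $L$, the state $x_0^L$ is therefore asymptotically within $c\sqrt{\varepsilon_0}$ of the reference state.

Apply Lemma A.2(a) to the components $(f,Y)$ of $x^L$ and of the reference flow. Its constant depends only on $\theta$ and the bound in (A.1), and not on $L_0$. So for large $L_0$, these components stay within a fixed radius outside probability $\varepsilon/2+o(1)$. By Lemma A.2(b), there is an $R$, independent of large $L\le\infty$, such that $x^L$ stays within $R$ outside probability $\varepsilon+o(1)$.

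Now apply Lemma A.2(a) with this $R$. For every $t>0$,

$$\liminf_{L\to\infty}\,\liminf_{N\to\infty}\ \mathbb P\big(x^L,x^\infty\text{ stay within }R,\ \ |x_N^L-x_N^\infty|\le t\big)\ge1-2\varepsilon.\tag{A.10}$$

The matrix $M_0$ is common to all these flows. When $x^L$ stays within $R$, we have $\|M_N^L/\omega\|<R_1$ for a constant $R_1$ independent of $L$ and $N$.

**Step 3: construction of $H$.** For non-real $z$,

$$A^L(z)^{-1}=h\Lambda^{1/2}\big\{\operatorname{Id}+\widehat C_L(\zeta_L-\widehat C_L)^{-1}\big\}\Lambda^{1/2}.\tag{A.11}$$

For large $N$, its $JJ$ block has norm at most $2(h+\|\widehat C_{J}\|/|\operatorname{Im}z|)$. Thus $(M_N^L)^{-1}=O_P(1)$, uniformly in $L$. Combining (A.3) and (A.10), and letting $\varepsilon\to0$, we obtain

$$\lim_{L\to\infty}\limsup_N\mathbb P\big(\|A^L(z)^{-1}-A^\infty(z)^{-1}\|_2>t\big)=0.\tag{A.12}$$

Together with (A.9), this shows that $G_L=(\mathrm i-H_L)^{-1}\oplus0$ is Cauchy in probability in Hilbert–Schmidt norm. Its limit $G$ is compact and normal. The nonzero eigenvalues of $G$ have the form $(\mathrm i-\mu)^{-1}$ with $\mu$ real.

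We show that $G$ has dense range. Fix $j\in I$, take $z=\mathrm i$, and let $v$ be column $k+j$ of $V_N^L$. This column is unchanged if the near set is reduced to $\{k+j\}$. Compare the reduced flow with the reference flow by Lemma A.2(a), whose constant is now independent of $L_0$. For large $L_0$ and $L$, the restriction of $v$ to $k+I_L$ is then within $\varepsilon$ of $\delta_{k+j}$, outside probability $\varepsilon+o(1)$.

By (A.3) and Step 2, outside a further probability $\varepsilon+o(1)$, we have $v=A^L(\mathrm i)^{-1}y$ with $y$ supported in $J$ and $\|y\|\le R_1$. Let $N\to\infty$ and then $L\to\infty$. This gives $\operatorname{dist}(\delta_j,\operatorname{ran}G)\le\varepsilon$ with probability at least $1-2\varepsilon$. So almost surely $G$ has dense range and is injective, and $H=\mathrm i-G^{-1}$ is self-adjoint with compact resolvent.

**Step 4: the labels.** Let $\mathcal Z$ be the set of real $z$ that almost surely lie outside the spectra of $H$ and of all $H_L$. Its complement is countable. For $z\in\mathcal Z$, define

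$$\hat n_L(z)=n_-(A^L(z))-\#\{j<k:j\text{ in model }L\},$$
$$n_L(z)=n_-(z-H_L)-\#\{j\in I_L:j<0\}.$$

Then $t_i>z$ is equivalent to $\hat n_\infty(z)>i$, and $\mu_i^L>z$ is equivalent to $n_L(z)>i$. Inertia is additive over Schur complements, so (A.5) and (A.9) give $\hat n_L(z)\overset d\to n_L(z)$.

On the event in (A.10), formula (A.5) also gives
$$\hat n_L(z)=n_-(M_N^L)-\#\{j\in I_{L_0}:j<0\},$$
and likewise for model $\infty$. By (A.9), $(M_N^L)^{-1}$ converges in law to a compression of $(1-\theta)(z-H_L)^{-1}$. The norm of the latter is tight in $L$, by Step 3 and the choice of $z$. Taking $t$ small in (A.10), the matrices $M_N^L$ and $M_N^\infty$ therefore have the same inertia, outside a further event of arbitrarily small probability. Hence

$$\lim_{L\to\infty}\limsup_N\mathbb P\big(\hat n_L(z)\ne\hat n_\infty(z)\big)=0.\tag{A.13}$$

In particular, $n_L(z)$ converges in probability as $L\to\infty$.

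Next we show that $\mu_i^L$ is tight for each $i\in I$. Take $L_0\ge|i|$, and work on the event that the flows of Steps 1 and 2 stay bounded. The Schur complement of $\Sigma^L(z)$ onto $J$ has norm below $R_1$. By (A.5), the eliminated block has one negative eigenvalue for each of its indices below $k$. Adding $R_1$ to the diagonal on $J$ makes the Schur complement positive definite, and subtracting $R_1$ makes it negative definite. By Weyl's inequality, the increasingly ordered eigenvalues of $\Sigma^L(z)$ with labels in $I_{L_0}$ lie in $[-R_1,R_1]$. Now (A.9) gives tightness.

Consequently, each $\mu_i^L$ converges in probability to a finite $\mu_i$. Since both $G_L$ and $n_L(z)$ converge, the $\mu_i$ list all eigenvalues of $H$ with multiplicity.

**Step 5: simple spectrum.** We adapt the finite-dimensional argument of Dinh, Le and Ho (2026, Lemma 3.3). By (A.1), the covariance operator $\Gamma$ of $W$ is bounded on symmetric Hilbert–Schmidt matrices. Let $P$ be symmetric and finitely supported, with $\Gamma P\ne0$. Gaussian regression gives $W=W'+g\,\Gamma P$, where $g$ is a nondegenerate normal variable independent of $W'$. The truncations of $\Gamma P$ converge in norm. So $H=H'+(1-\theta)g\,\Gamma P$, with $H'$ a function of $W'$.

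By Lemma B.3, almost surely $\Gamma P$ compresses to a scalar on every eigenspace of $H$. This holds simultaneously for a countable dense set of $P$, and hence for all $P$. Suppose $u,v$ were real orthonormal eigenvectors with the same eigenvalue. Then $P_1=uu^\top-vv^\top$ and $P_2=uv^\top+vu^\top$ would satisfy
$$\langle P_1,\Gamma P_1\rangle+\langle P_2,\Gamma P_2\rangle=0 .$$

For finitely supported orthonormal $u,v$, write $Z_u=\sum_ju(j)Z(k+j)$. The same sum is then at least
$$\lim_N\mathbb E\big[(Z_u^2-Z_v^2)^2+4Z_u^2Z_v^2\big]=\lim_N\mathbb E(Z_u^2+Z_v^2)^2\ge4 .$$
By continuity, this bound holds for all orthonormal pairs, a contradiction. Proposition 2.2 is proved.

**Step 6: conclusion.** For $j\in I$, let $\nu_j=\sum_i\hat r_{k+i,k+j}\,\delta_{t_i}$, a measure of mass $1+o_P(1)$. By (A.11), its Stieltjes transform is the diagonal entry $k+j$ of $A^\infty(z)^{-1}$, up to $o_P(1)$.

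Set $\mu_i=+\infty$ to the left of $I$ and $\mu_i=-\infty$ to the right of $I$. Set $t_i=+\infty$ if $k+i\le0$. Combine (A.9), (A.12) and (A.13), letting $N\to\infty$ and then $L\to\infty$. We obtain, jointly for all $i\in\mathbb Z$, all $j\in I$ and countably many non-real $z$,

$$t_i\overset d\to\mu_i,\qquad\int\frac{d\nu_j(y)}{z-y}\overset d\to(1-\theta)\sum_{i\in I}\frac{u_i(j)^2}{z-\mu_i}.$$

These limits are unaffected by the initial truncation.

In a Skorokhod representation, $\nu_j$ converges vaguely to $(1-\theta)\sum_iu_i(j)^2\delta_{\mu_i}$. By Step 5, a small interval around $\mu_i$ eventually contains $t_i$ and no other $t_l$. Hence $\hat r_{k+i,k+j}\to(1-\theta)u_i(j)^2$. Finally, $\hat\lambda_{k+i}=1+h(m_\infty+t_i)\to1-\theta+\rho$, which yields (2.1). ∎

### A.5 Proofs of the corollaries

It suffices to argue along subsequences satisfying (A-3).

*Proof of Corollary 3.1.* We drop the normalization $\lambda_k=1$. For $k\le K$, we have $I=\{0\}$, and Riemann sums give
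$$\theta=1-\psi'(s_k),\qquad 1-\theta+\rho=\psi(s_k)/s_k .$$
For $k>K$, the Lipschitz condition gives $a_j=0$ for all $j\ge0$, so $\theta=\infty$. Theorems 2.3 and 2.4 now give everything except the eigenvalue limit in part 2.

For the upper bound, let $y>y_*$ be smaller than every spike exceeding $y_*$. After truncation, run the flow with $J=\emptyset$, $\omega=y$ and $\zeta=\psi_N(y)$. By Lemma A.3 and (A.5), with probability tending to one, the number of empirical eigenvalues above $\psi_N(y)$ equals the number of those spikes. Letting $y\downarrow y_*$ gives $\hat\lambda_k\le\psi(y_*)+o_P(1)$.

For the lower bound, apply Lemma A.6 to the index $K+1$, with fixed $\omega$. The measure $\nu$ converges vaguely in probability to a deterministic measure $\nu_\infty$ satisfying
$$\int\frac{d\nu_\infty(y)}{\psi(\omega)-y}=\frac1{\omega-b(0)}\qquad(\omega\in\mathbb C^+,\ \operatorname{Re}\omega>y_*).$$
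If $\psi(y_*)$ were outside its support, this identity would extend analytically around $y_*$. The left side would have derivative zero at $y_*$, while the right side does not. So every neighborhood of $\psi(y_*)$ has positive $\nu_\infty$-mass. By Theorem 2.3, the largest atom of $\nu$ tends to zero. Each such neighborhood therefore contains a diverging number of empirical eigenvalues, which gives the lower bound. ∎

*Proof of Corollary 3.2.* Here $d_j=\sqrt N((j/k)^\alpha-1)$. We have $|d_j|\ge\sqrt N|j-k|/k$ for all $j$, and $d_j\ge\frac12\sqrt N(j/k)^\alpha$ for $j>2k$. The sums defining $\theta$ and $\rho$ are therefore $O(k^2/(NL)+k/N)$. So $\theta=\rho=0$ when $\ell<\infty$.

If $\ell=0$, then $I=\{0\}$. If $0<\ell<\infty$, then $a_j=\alpha j/\ell$. If $\ell=\infty$, then all $a_j$ vanish and $\theta=\infty$. Theorems 2.3 and 2.4 give the three limits.

In the middle case, $W_{01}$ is standard normal and independent of the other entries. As in Step 5, $H=H'+W_{01}(\delta_0\delta_1^\top+\delta_1\delta_0^\top)$ with $H'$ independent of $W_{01}$. Given $H'$, the vector $\delta_0$ is an eigenvector of $H$ for at most one value of $W_{01}$. Hence $u_0(0)^2<1$ almost surely. ∎

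## B Background results

**Lemma B.1** (Gronwall inequality). Let $y_n$ be adapted and Hilbert space valued, with $y_0$ deterministic. Suppose that, up to a stopping time $\tau\le N$,
$$y_n=y_0+\sum_{m<n}(h\alpha_m+h^2\beta_m)+\mathcal E_n .$$
Assume that the $\alpha_m$ are martingale differences, the $\beta_m$ are adapted, $\max_{n\le\tau}|\mathcal E_n|=o_P(1)$, and $\mathbb E_m|\alpha_m|^2+|\beta_m|^2\le c(|y_m|^2+a^2)$ for $m<\tau$. Then, with $c'$ depending only on $c$,
$$\limsup_N\mathbb P\Big(\max_{n\le\tau}|y_n|>t\Big)\le c't^{-2}\big(a^2+\limsup_N|y_0|^2\big).$$

*Proof.* Stop also when $|\mathcal E_n|$ first exceeds $\varepsilon$. Doob's inequality and the discrete Gronwall inequality give $\mathbb E\max|y_n-\mathcal E_n|^2\le c'(|y_0|^2+a^2+\varepsilon^2)$. Apply Markov's inequality, and let $N\to\infty$ and then $\varepsilon\to0$. ∎

**Lemma B.2** (Biane, 1997). Let $m$ be a finite positive measure on $\mathbb R$. The map $\omega\mapsto\omega+\int(\omega-y)^{-1}dm(y)$ is a conformal bijection from $\{\omega\in\mathbb C^+:\int|\omega-y|^{-2}dm(y)<1\}$ onto $\mathbb C^+$.

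**Lemma B.3** (Kato, 1976, Theorem VII.3.9). Let $H'$ be self-adjoint with compact resolvent, and let $P$ be bounded and self-adjoint. The eigenvalues and an orthonormal eigenbasis of $H'+tP$ can be chosen analytic in $t\in\mathbb R$.

Distinct analytic branches meet at only countably many $t$. The derivatives of the branches through an eigenvalue are the eigenvalues of the compression of $P$ to its eigenspace. So for all but countably many $t$, every such compression is a scalar.
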